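# The exact cost of holding an empirical bandwidth fixed in the bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bootstrap for a kernel density estimator may recompute a data-driven bandwidth in each resample, or hold it fixed. For plug-in rules and smooth densities, Hall and Kang (2001) found no general gain from recomputing. We determine the cost of not recomputing when the selector adapts to unknown smoothness. Suppose that the estimator at a point has rate $n^{-a}$ uniformly on a Hölder ball of order $\beta$, and that it and its standard error have a faster rate $n^{-a'}$ at one smoother density, neither rate exceeding the relevant minimax rate. Put $V=2(a'-a)/(1-2a-a/\beta)$. If $V\le1$, a nonrandom bandwidth achieves both rates. If $V>1$ then, for every selector and every kernel satisfying a monotonicity condition, the fixed-bandwidth bootstrap variance is not uniformly correct to within any factor smaller than $V$. If the bandwidth also has a nonrandom order of magnitude, an interval of nominal level $2\Phi(z)-1$ has limiting worst-case coverage at most $2\Phi(z/\sqrt V)-1$, for every continuous nonrandom location parameter. Both constants are sharp when the kernel may be chosen. For the selectors that we construct to approach them, the bootstrap that recomputes the bandwidth is uniformly consistent.

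*Key words and phrases.* Adaptation, bandwidth selection, bootstrap, coverage probability, information inequality, kernel methods.

## 1. Introduction

Many statistics contain a tuning constant that is itself computed from the data. It is tempting to compute this constant once and treat it as known in every resample. We call that procedure the *frozen* bootstrap. It is justified when the randomness of the constant contributes little to the randomness of the statistic.

Consider a weighted average $\hat w\bar X+(1-\hat w)\bar Y$ of two sample means. Freezing $\hat w$ discards a term whose size is $|E\bar X-E\bar Y|$ times the standard deviation of $\hat w$. This term is negligible if the means agree, or if the weight hardly varies. But a weight may be designed precisely to move when the means disagree, and then it is unclear that the product can always be kept small.

A kernel estimator $\hat f(x|\hat h)$ poses the same question with a continuum of means, one for each bandwidth. Hall and Kang (2001) studied it for local and global plug-in rules, taking the expected value of the estimator as the object of inference. For a fixed, smooth density they found that both bootstraps are correct in the limit, and that replacing $\hat h$ by its resample version $\hat h^*$ does not in general improve the order of the error. They concluded that the extra computation is hard to defend.

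Their selectors estimate the constant in a bandwidth of prescribed order $n^{-1/5}$. We show that the conclusion is reversed, already in the limit, once a selector achieves any polynomial improvement on the rates available to a nonrandom bandwidth. The effect is measured by one number,

$$V=\frac{2(a'-a)}{1-2a-a/\beta}. \tag{1.1}$$

Here $n^{-a}$ is the rate over a Hölder ball of order $\beta$, and $n^{-a'}$ is the rate of the estimator and of its standard error at a single smoother density. Bandwidths of order $n^{-1/5}$ have $a=\beta/5$ and $a'=2/5$ for $\beta<2$, and so lie exactly on the boundary $V=1$.

Beyond that boundary, and under a monotonicity condition on the kernel, no selector has a frozen variance that is uniformly accurate to a factor less than $V$. If the bandwidth has a nonrandom order of magnitude, coverage falls to $2\Phi(z/\sqrt V)-1$ or below, and no choice of continuous nonrandom location parameter repairs it. The bound tends to zero as the two rates approach their minimax values. Global selectors that are uniformly rate-efficient in $L_2$ are affected too, when $\beta<3/2$ and the kernel is nonnegative.

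Conversely, whenever $1<V<\infty$ we construct kernels and selectors for which the factor is arbitrarily close to $V$. For these, the bootstrap using $\hat h^*$ is uniformly consistent. Recomputing the bandwidth is therefore worth a power of $n$ in the accuracy that is compatible with a uniformly consistent bootstrap.

Related work includes the coverage expansions of Hall (1992) and Calonico, Cattaneo and Farrell (2018) for nonrandom bandwidths, and Imai and Nishiyama's (2022) extension of Hall and Kang's results for global plug-in rules. Lepski (1990) and Brown and Low (1996) determined the cost of pointwise adaptation. Low (1997) and Cai and Low (2004) showed that intervals for $f(x)$ itself cannot adapt across Hölder balls. Those results do not apply to the expected value of an estimator, and Genovese and Wasserman (2008) showed that changing the target can restore adaptation. Chernozhukov, Chetverikov and Kato (2014) and Armstrong and Kolesár (2018) obtained approximations that are uniform in the bandwidth. Leeb and Pötscher (2006) and Efron (2014) studied variability after model selection. Integrating an information inequality along a path goes back to Hodges and Lehmann (1951), and was used for bias–variance bounds by Low (1995) and Derumigny and Schmidt-Hieber (2023). Our path is curved, so that it keeps pace with the selected bandwidth.

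Section 2 describes the methods, Section 3 states the results, Section 4 evaluates the bounds numerically and Section 5 contains the proofs.

## 2. Methodology

### 2.1. Estimators and location parameters

Take $x=0$, and fix $0<\beta<\beta'<\infty$. If $k$ is the largest integer strictly below $\gamma$, put

$$\|f\|_\gamma=\sum_{j\le k}\sup|f^{(j)}|+\sup_{u\ne v}\frac{|f^{(k)}(u)-f^{(k)}(v)|}{|u-v|^{\gamma-k}}.$$

The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, without subscripts, refer to $L_2(\mathbb R)$. Let $\mathcal F$ be the class of densities supported in $[-2,2]$ with $\|f\|_\beta\le L$ and $\min_{[-1,1]}f\ge1/L$. Call $f\in\mathcal F$ *smooth* if both inequalities are strict and $\|f\|_{\beta'}<\infty$.

The sample $X_1,\dots,X_n$ comes from a distribution $P$ with density $f$. Its empirical distribution is $\hat P$, and that of a resample drawn with replacement is $\hat P^*$. Write $Qg=\int g\,dQ$ and $K_h(u)=h^{-1}K(u/h)$, and put

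$$\hat f(h)=\hat PK_h,\qquad \mu_f(h)=PK_h,\qquad \hat\sigma(h)^2=n^{-1}\operatorname{var}_{\hat P}K_h .$$

A *selector* is any statistic $\hat h$ with values in $\mathcal H=[n^{-1}\log n,\frac12]$. Set $\tilde f=\hat f(\hat h)$ and $\hat\sigma=\hat\sigma(\hat h)$.

A *location parameter* is any nonrandom $m_n(f)$ that, for each $n$, is continuous on $\mathcal F$ in $\|\cdot\|_\beta$. Examples are $f(0)$, $E_f\tilde f$, and $\mu_f\{h_n(f)\}$ for a continuous theoretical bandwidth $h_n(f)$. The last two are the types considered by Hall and Kang.

We use the following condition on the kernel.

**(K)** $K$ is symmetric, of bounded variation, continuous at 0 and supported in $[-1,1]$. It satisfies $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\beta'$. The function $s\mapsto\int K(u)K(su)\,du$ is nonincreasing on $(0,\infty)$.

The last requirement says that $\langle K_h,K_g\rangle$ is nonincreasing in $h$. Every bounded symmetric unimodal density has this property. Section 2.4 gives examples of every order.

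### 2.2. Rates of convergence

Throughout, $0<a<a'$, $a\le\beta/(2\beta+1)$ and $a'\le\beta'/(2\beta'+1)$. Condition (R) has two parts.

**(R1)** $\tilde f-f(0)=O_p(n^{-a})$, uniformly in $f\in\mathcal F$.

**(R2)** For some smooth $f^\circ$, $\ |\tilde f-f^\circ(0)|+(n\hat h)^{-1/2}=O_p(n^{-a'})$ when sampling from $f^\circ$.

The term $(n\hat h)^{-1/2}$ is the order of the reported standard error. Define

$$G=a/\beta-(1-2a'),\qquad S=1-2a-a/\beta\ge0.$$

Then $V=1+G/S$, with $V=\infty$ if $S=0$.

If $V\le1$, then $G\le0$, and the nonrandom bandwidth $n^{-c}$ with $c=\max(a/\beta,a'/\beta')$ satisfies (R). Indeed, its biases are $O(n^{-c\beta})$ and $O(n^{-c\beta'})$, and $c\le1-2a'$. If $V>1$, the bandwidth $n^{-(1-2a')}$ called for by (R2) exceeds, by the factor $n^G$, the bandwidth $n^{-a/\beta}$ that controls bias on $\mathcal F$.

Call $\hat h$ *stable* if there are nonrandom $h_n(f)$ such that $\log\{\hat h/h_n(f)\}=O_p(1)$ uniformly on $\mathcal F$. The ratio need not converge.

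### 2.3. Bootstrap approximations

The frozen bootstrap uses $\hat P^*K_{\hat h}-\tilde f$. Its conditional variance is $\hat\sigma^2$, and we write $\hat F$ for its conditional distribution function. The target of $\hat F$ is the distribution function $F_f$ of $\tilde f-m_n(f)$.

By Lemma 5.1, the frozen equal-tailed percentile and percentile-$t$ intervals of nominal level $2\Phi(z)-1$ have endpoints $\tilde f\pm\{z+o_p(1)\}\hat\sigma$. Since our bounds are continuous in $z$, it suffices to study

$$\pi_n(f,z)=P_f\{|\tilde f-m_n(f)|\le z\hat\sigma\}.$$

The recomputing bootstrap uses $\tilde f^*=\hat P^*K_{\hat h^*}$ and $\hat\sigma^*=\hat\sigma^*(\hat h^*)$, where $\hat h^*$ and $\hat\sigma^*(\cdot)$ are computed from the resample.

### 2.4. A selector based on residual energy

Suppose $1<V<\infty$, and choose $0<\delta<S/G$ and $0<\eta\le\frac14$. Write $g^{[s]}=g_{\exp(-s)}$, so that $s$ denotes minus the logarithm of bandwidth.

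Let $\rho(s)=(1+e^{-qs})^{-1}$. Take $q>\max(2\beta'+1,1/\eta)$ so large that there is a $C^\infty$ probability density $\varphi$, supported in $[-\eta,\eta]$, with $\varphi\le(1+\eta)\rho'$.

Let $U$ vanish outside $[-\frac12,\frac12]$, and on that interval be the polynomial of degree less than $\beta'$ such that $\int pU=p(0)$ for all polynomials $p$ of degree less than $\beta'$. For $\beta'\le2$ this is the uniform kernel. Define

$$M=\int\varphi(t)U^{[t]}dt,\qquad K=\int\varphi(t)M^{[t]}dt,\qquad \xi_s=e^{-s/2}\frac{\partial}{\partial s}M^{[s]} .$$

Put $\ell_0=(1-2a')\log n$ and $\Lambda^2=n^{S-\delta G}$. For a signed measure $Q$, let

$$D_Q(s)=n^{1/2}Q\xi_s,\qquad \mathcal E_Q(\ell)=\int_{\ell_0-1}^{\log n}\rho(s-\ell)D_Q(s)^2\,ds .$$

Thus $\mathcal E_Q(\ell)$ measures how much structure remains at bandwidths below $e^{-\ell}$. It is nonincreasing in $\ell$, so the equation

$$\Lambda^2+\mathcal E_Q(\ell)=\Lambda^2e^{\delta(\ell-\ell_0)} \tag{2.1}$$

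has a unique solution $\ell(Q)\ge\ell_0$. We take $\hat h=\exp\{-\ell(\hat P)\}$, truncated to $\mathcal H$.

Like Lepski's (1990) method, this rule examines changes in the estimator at smaller bandwidths. It uses a smooth sum of squares instead of a maximum, and its threshold grows as a power of $1/h$.

## 3. Main theoretical results

### 3.1. Limits on the frozen bootstrap

Put $d(V)=\sup_{z>0}\{\Phi(z)-\Phi(zV^{-1/2})\}$. The first result assumes nothing about the selector beyond its rates.

**Theorem 3.1** (Variance and distribution). *Assume (K), (R) and $V>1$.*

*(i) For all $1\le v<V$ and $C<\infty$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\Big\{\frac{\hat\sigma^2}{\operatorname{var}_f\tilde f}\notin[v^{-1},C]\Big\}>0 .$$

*(ii) For every location parameter and every $d<\min\{d(V),\frac14\}$,*

$$\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\{\sup|\hat F-F_f|>d\}>0 .$$

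**Theorem 3.2** (Coverage). *Assume (K), (R) and $V>1$, and let $\hat h$ be stable. Then for every location parameter and every $z>0$,*

$$\limsup_{n\to\infty}\ \inf_{f\in\mathcal F}\pi_n(f,z)\le2\Phi(zV^{-1/2})-1. \tag{3.1}$$

*If (R2) holds at every smooth density, then $\liminf_n\pi_n(f,z)\le2\Phi(zV^{-1/2})-1$ for each fixed $f$ in a dense $G_\delta$ subset of the $\|\cdot\|_\beta$-closure of the smooth densities.*

**Remark 3.1** (Source of the error). The frozen bootstrap describes $\tilde f-\mu_f(\hat h)$ and omits the variation of $\mu_f(\hat h)$. The theorems show that this omission cannot be uniformly negligible when $V>1$. They make no assertion about intervals for the random quantity $\mu_f(\hat h)$.

**Remark 3.2** (Stability is needed in Theorem 3.2). Let $1<V<\infty$ and $a<a_1<\min\{a',\beta/(2\beta+1)\}$. Put $h_0=n^{2a'-1}$, $h_1=n^{-1/(2\beta+1)}$ and $h_2=n^{2a-1}$. Select $h_0$ if $|\hat f(h_0)-\hat f(h_1)|\le n^{-a_1}$, and $h_2$ otherwise. This rule satisfies (R).

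In the spirit of Genovese and Wasserman (2008), let $m_n(f)$ be the point of $[f(0)-2n^{-a_1},f(0)+2n^{-a_1}]$ nearest to $\mu_f(h_0)$. Outside an event of uniformly vanishing probability, selection of $h_0$ implies $m_n(f)=\mu_f(h_0)$. Also, $m_n(f)-\mu_f(h_2)=o(n^{-a})$ uniformly. Hence noncoverage is asymptotically at most twice its nominal value, however large $V$ is. Theorem 3.1 still applies to this rule.

A global selector is not designed to satisfy (R1), but the next result shows that it does not escape. Let $\mathrm{ISE}(h)$ be the integrated squared error of the curve estimator with bandwidth $h$.

**Theorem 3.3** (Global selectors). *Let $\beta<\frac32$ and $\beta'=2$, and let $K$ be a probability density satisfying (K). Suppose that $\log(n^{1/5}\hat h)=O_p(1)$ at some smooth density, and that*

$$\mathrm{ISE}(\hat h)=O_p\Big\{\inf_{h\in\mathcal H}E_f\,\mathrm{ISE}(h)\Big\}\quad\text{uniformly on }\mathcal F. \tag{3.2}$$

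*Then the conclusions of Theorem 3.1 hold with $V=(8-2\beta)/5>1$. So does (3.1) if $\hat h$ is stable.*

Oracle inequalities of the type (3.2) are a standard goal of global bandwidth selection; see Goldenshluger and Lepski (2011).

### 3.2. Sharpness, and the recomputing bootstrap

**Theorem 3.4** (Residual energy selector). *Let $1<V<v<\infty$ and $m_n(f)=E_f\tilde f$. In Section 2.4 choose $\delta$ with $V<1+\delta^{-1}<v$, and then $\eta$ sufficiently small. Then (K) holds, $\hat h$ is stable, (R1) holds, and (R2) holds at every smooth density. Moreover, uniformly on $\mathcal F$:*

*(i) $(\tilde f-E\tilde f)/(\operatorname{var}\tilde f)^{1/2}$ is asymptotically standard Normal, and $v^{-1}\le\hat\sigma^2/\operatorname{var}\tilde f\le v$ with probability tending to 1. Consequently,*

$$\pi_n(f,z)\ge2\Phi(zv^{-1/2})-1-o(1),\qquad \sup|\hat F-F_f|\le d(v)+o_p(1).$$

*(ii) The conditional variance of $\tilde f^*$ is $\{1+o_p(1)\}\operatorname{var}\tilde f$. The conditional distribution functions of $\tilde f^*-\tilde f$ and $(\tilde f^*-\tilde f)/\hat\sigma^*$ are within $o_p(1)$, in the supremum metric, of those of $\tilde f-E\tilde f$ and $(\tilde f-E\tilde f)/\hat\sigma$, respectively.*

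**Remark 3.3** (Exactness of the constants). Since $v>V$ is arbitrary, the constants in Theorem 3.1(i) and (3.1) cannot be improved. Nor can that in Theorem 3.1(ii) when $d(V)\le\frac14$, a range that includes $V\le9$. Sharpness is over kernels and selectors jointly. We do not claim it for a prescribed kernel, or in Theorem 3.3.

**Corollary 3.5** (When recomputation is necessary). *Let $a<\beta/(2\beta+1)$. A kernel and selector satisfying (K) and (R), for which the frozen bootstrap consistently estimates the distribution of $\tilde f-E\tilde f$ in the supremum metric, uniformly on $\mathcal F$, exist if and only if $V\le1$. For the recomputing bootstrap they exist for every $V$.*

For $V\le1$ this follows from Lemma 5.1 and the Berry–Esseen theorem, using the nonrandom bandwidth of Section 2.2. For $V>1$ it follows from Theorems 3.1(ii) and 3.4(ii).

## 4. Numerical properties

Table 1 evaluates (3.1) for nominal 95% intervals, with $a'$ at its minimax value. The entries are asymptotic values, not simulation results. In each half of the table, the first row corresponds to a nonrandom bandwidth and the last to the minimax rate on $\mathcal F$.

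**Table 1.** *Best limiting worst-case coverage of a frozen 95% interval with a stable selector*

| $a$ for $(\beta,\beta')=(1,2)$ | $V$ | Coverage | $a$ for $(\beta,\beta')=(2,4)$ | $V$ | Coverage |
|---|---|---|---|---|---|
| 1/5 | 1 | 0.95 | 2/9 | 1 | 0.95 |
| 0.25 | 1.2 | 0.93 | 1/3 | 1.33 | 0.91 |
| 0.30 | 2 | 0.83 | 0.38 | 2.58 | 0.78 |
| 0.33 | 14 | 0.40 | 0.39 | 4.36 | 0.65 |
| 1/3 | $\infty$ | 0 | 2/5 | $\infty$ | 0 |

## 5. Derivations of theorems

Positive constants $c$ and $C$ may change from line to line. They never depend on $n$ or on $f\in\mathcal F$.

### 5.1. Preliminary lemma

**Lemma 5.1.** *Assume (K). The following hold uniformly on $\mathcal F$.*

*(i) For $h\in\mathcal H$ we have $c/h\le\operatorname{var}_PK_h\le C/h$. The ratios of $n\hat\sigma(h)^2$ and $n\hat\sigma^*(h)^2$ to $\operatorname{var}_PK_h$ tend to 1 in probability, uniformly in $h\in\mathcal H$.*

*(ii) For every selector, $\sup_y|\hat F(y)-\Phi(y/\hat\sigma)|=o_p(1)$.*

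*(iii) If $\hat h$ is stable, both $|\tilde f-\mu_f(\hat h)|$ and $\|K_{\hat h}*(\hat P-P)\|$ are $O_p\{(n\hat h)^{-1/2}\}$.*

*Proof.* The upper variance bound is immediate. For the lower bound, $\|K_h\|^2\ge(2h)^{-1}\ge1$, and so

$$\operatorname{var}_PK_h\ge L^{-1}\inf_b\int_{-1}^1(K_h-b)^2=L^{-1}(\|K_h\|^2-\tfrac12)\ge\|K_h\|^2/(2L).$$

Condition on the number of observations in $[u-h,u+h]$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. This gives

$$E\sup_{0\le y\le h}\{(\hat P-P)[u-y,u+y]\}^2\le Cn^{-1}P[u-h,u+h].$$

Both $K$ and $K^2$ are signed mixtures, of finite total variation, of indicators of symmetric intervals. Therefore, for $j=1,2$,

$$E\sup_{h\le g\le2h}\big[(\hat P-P)K^j\{(\cdot-u)/g\}\big]^2\le Cn^{-1}P[u-2h,u+2h]. \tag{5.1}$$

Applying the same argument conditionally to $\hat P^*-\hat P$ extends (5.1) to $\hat P^*-P$.

Take $u=0$, divide by $h^2$ and sum over dyadic $h$ covering $\mathcal H$. The sum is $O(1/\log n)$, which proves (i). The conditional Berry–Esseen bound for $\hat F$ is $C/(n\hat h\hat\sigma)=o_p(1)$, which proves (ii). A stable selector lies, with arbitrarily high probability, in a bounded number of nonrandom dyadic blocks. Part (iii) follows from (5.1), taken at $u=0$ and integrated over $u$, respectively. □

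### 5.2. A path of densities

In the lower bounds we may assume $S>0$, since otherwise we can reduce $a$ slightly and pass to the limit. Fix $0<A<V^{1/2}$, and then $\kappa>0$ with $A^2<1+\kappa/2<V$. Define

$$\bar K=(1+\kappa/2)\int_0^1x^{\kappa/2}K_{x^\kappa}\,dx .$$

The integral converges in both $L_1$ and $L_2$. By (K), $\langle K_h,K_g\rangle\ge\|K\|^2/\max(h,g)$. Hence

$$\|\bar K\|^2\ge(1+\kappa/2)^2\|K\|^2\int_0^1\!\!\int_0^1\frac{(xy)^{\kappa/2}}{\max(x,y)^\kappa}\,dx\,dy=(1+\kappa/2)\|K\|^2. \tag{5.2}$$

We claim that there is a compactly supported $C^\infty$ function $W$ with

$$\|W\|=1,\qquad \inf_{0<y\le1}\langle\bar K_y,W\rangle>A\|K\|. \tag{5.3}$$

To find it, restrict the integral defining $\bar K$ to $[x_0,1]$, and normalize to obtain $W_0$ with $\|W_0\|=1$. This is a continuous, compactly supported, positive mixture of dilates of $K$. By (K), its infimum in (5.3) is attained at $y=1$, and so tends to $\|\bar K\|$ as $x_0\to0$. By (5.2), $W_0$ satisfies (5.3) for small $x_0$. The infimum is continuous in the supremum norm of $W_0$, because $\int|\bar K_y|$ does not depend on $y$. Mollifying and renormalizing $W_0$ proves the claim.

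With $\omega=\log n$, put

$$T=n^{S/2}\omega^{(1+\beta)/2},\qquad B(t)=\omega\,n^{-a/\beta}(T/t)^\kappa,$$

$$\sigma_t=\Big\{\frac{f^\circ(0)}{nB(t)}\Big\}^{1/2}\|K\|,\qquad I(t)=\int_0^t\sigma_s\,ds=\frac{t\sigma_t}{1+\kappa/2}.$$

Since $\kappa S/2<G$, we have

$$B(1)=o(n^{2a'-1}),\qquad n^{-a'}=o(\sigma_1),\qquad I(T)\asymp n^{-a}\omega^{\beta/2}=B(T)^\beta\omega^{-\beta/2}. \tag{5.4}$$

For $1\le t\le T$ define

$$g_t(u)=\int_1^t\Big\{\frac{f^\circ(0)}{nB(s)}\Big\}^{1/2}W\Big(\frac{u}{B(s)}\Big)ds,\qquad f_t=\Big(1-\int g_t\Big)f^\circ+g_t .$$

Write $P_t$ for the law of a sample from $f_t$, and $\mu_t$ for $\mu_{f_t}$. Let $\mathrm{TV}$ denote total variation distance.

**Lemma 5.2.** *(i) $\sup_t\|f_t-f^\circ\|_\beta\to0$. In particular, every $f_t$ is a smooth member of $\mathcal F$ for large $n$.*

*(ii) Uniformly in $s,t$, the Fisher information of $P_t$ is at most $1+o(1)$, and*

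$$\mathrm{TV}(P_s,P_t)\le2\Phi(|t-s|/2)-1+o(1).$$

*For fixed $t$, the sequence $P_t$ is contiguous to $P_1$.*

*(iii) There is a constant $t_*$ such that, for large $n$, $t_*\le t\le T$ and $0<h\le B(t)$,*

$$\mu_t(h)-f^\circ(0)\ge AI(t). \tag{5.5}$$

*The same bound holds for $f_t(0)-f^\circ(0)$.*

*Proof.* By (5.4), $\|g_t\|_\beta\le CI(T)B(T)^{-\beta}\to0$. Also $|\int g_t|\le CB(1)I(t)$. This proves (i).

The derivative $\dot g_t=\partial g_t/\partial t$ is supported in a shrinking neighborhood of 0, and $\|\dot g_t\|^2=f^\circ(0)/n$. Therefore

$$n\int\dot f_t^2/f^\circ\le n\int\dot g_t^2/f^\circ=1+o(1).$$

Since $f_t/f^\circ\to1$ uniformly where $f^\circ>0$, this gives the information bound. By Minkowski's inequality it also gives

$$n\int(f_t-f_s)^2/f_s\le\{1+o(1)\}|t-s|^2.$$

Along any sequence for which the left side tends to a finite $b^2$, the log likelihood ratio is asymptotically $N(-b^2/2,b^2)$ under $P_s$. We then have contiguity, and $\mathrm{TV}\to2\Phi(b/2)-1$. If $|t-s|\to\infty$, the asserted bound is trivial. A subsequence argument proves (ii).

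For (iii), write $h=yB(t)$ and substitute $s=tx$. Uniformly in $0<y\le1$,

$$\langle K_h,g_t\rangle=\frac{t\sigma_t}{\|K\|}\int_{1/t}^1x^{\kappa/2}\langle K_{yx^\kappa},W\rangle\,dx=I(t)\Big\{\frac{\langle\bar K_y,W\rangle}{\|K\|}+O(t^{-1})\Big\}.$$

The bias from $f^\circ$ is $O\{B(1)^{\beta'}\}=O(n^{-a'})=o\{I(t)\}$, and $\int g_t=o\{I(t)\}$. Now (5.3) gives (5.5). Letting $h\to0$ gives the final assertion. □

The next lemma limits the speed at which a location parameter can move along the path.

**Lemma 5.3.** *Let $z_1>0$ and $2\Phi(z_1)-1<p'<1$. There is a constant $\tau>0$, depending only on $z_1$ and $p'$, with the following property for large $n$. Suppose that $m$ is continuous on an interval $J\subset[1,T]$ of length $\tau$, and that*

$$P_t\{|\tilde f-m(t)|\le w\}\ge p'\quad\text{for all }t\in J.$$

*Then $\max_Jm-\min_Jm\le w\tau/z_1$.*

*Proof.* Choose an integer $k$ with $(k+1)p'>1+k\{2\Phi(z_1)-1\}$, and put $\tau=2kz_1$. If the oscillation of $m$ exceeds $2kw$, there are points $s_0<\dots<s_k$ in $J$ whose values under $m$ are pairwise more than $2w$ apart. The corresponding events are disjoint.

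For densities $p_i$ we have $\max_ip_i\le p_0+\sum_i(p_i-p_{i-1})_+$. Lemma 5.2(ii) and concavity of $\Phi$ on $[0,\infty)$ therefore give

$$(k+1)p'\le1+\sum_{i=1}^k\mathrm{TV}(P_{s_{i-1}},P_{s_i})\le1+k\{2\Phi(z_1)-1\}+o(1),$$

a contradiction. □

### 5.3. The main argument

Suppose that, along a subsequence of sample sizes, $\hat h$ is stable and $\inf_t\pi_n(f_t,z)\ge p>0$. We show that each of the following cases is incompatible with (R).

*Case 1.* $p>2\Phi(zV^{-1/2})-1$.

*Case 2.* $m_n(f)=E_f\tilde f$, and for some $v<V$ we have $\operatorname{var}_f\tilde f\le v\hat\sigma^2$ with probability tending to 1 uniformly.

The idea is as follows. While $\hat h>B(t)$, the standard error is small, and so the location parameter moves slowly. It then lags behind $\mu_t(h)$ for every $h\le B(t)$, so that coverage forces $\hat h>B(t)$ again.

*Step 1: constants.* Choose $p'<p$ and $z_1>0$ with $2\Phi(z_1)-1<p'$. In Case 1, do this so that $A_1=z/z_1<V^{1/2}$. In Case 2, put $A_1=v^{1/2}$. Take $A_1<A_2<A<V^{1/2}$. The path is the one built from this $A$, which depends only on $p$, $z$, $V$ and, in Case 2, $v$. Take $\tau$ from Lemma 5.3, and write $m(t)=m_n(f_t)$ and $\bar h(t)=h_n(f_t)$.

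By stability and Lemma 5.1, there are a constant $C_0$, a sequence $\epsilon_n\to0$ and events $E_t$ with $P_t(E_t)\ge p'$, on which

$$|\tilde f-m(t)|\le z\hat\sigma,\qquad C_0^{-1}\le\hat h/\bar h(t)\le C_0,\qquad \hat\sigma+|\tilde f-\mu_t(\hat h)|\le C_0(n\hat h)^{-1/2}, \tag{5.6}$$

and

$$\hat h>B(t)\ \Longrightarrow\ \hat\sigma\le(1+\epsilon_n)\sigma_t. \tag{5.7}$$

To verify (5.7), note that $\int K_h^2f_t\le\{1+o(1)\}n\sigma_t^2$ when $B(t)<h\le B(1)^{1/2}$. For larger $h$, the integral is $O\{B(1)^{-1/2}\}=o(n\sigma_t^2)$. In Case 2 we also require that $\operatorname{var}\tilde f\le v\hat\sigma^2$ on $E_t$.

Take $C_0$ large enough that the middle condition in (5.6) has probability at least $\frac34$. If $|s-t|\le\frac12$, then $\mathrm{TV}(P_s,P_t)<\frac14$ for large $n$. The middle conditions for $s$ and $t$ can therefore hold together, and

$$\bar h(s)/\bar h(t)\le C_0^2\qquad\text{for }|s-t|\le\tfrac12. \tag{5.8}$$

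*Step 2: start of the induction.* Let $t_j=t_0+j\tau$, where $t_0\ge t_*$ is a large constant. We prove that, for large $n$ and all $t_j\le T$,

$$\bar h(t_j)\ge B(t_j)/C_0,\qquad m(t_j)-f^\circ(0)\le A_2I(t_j). \tag{5.9}$$

By contiguity, (R2) and (5.4),

$$|\tilde f-f^\circ(0)|+(n\hat h)^{-1/2}=o_p(\sigma_1)\quad\text{under }P_{t_0}.$$

Since $P_{t_0}(E_{t_0})\ge p'$, it follows that $m(t_0)-f^\circ(0)=o(\sigma_1)$ and $\bar h(t_0)/B(t_0)\to\infty$. This proves (5.9) for $j=0$.

*Step 3: the bandwidth stays above $B(t)$.* Assume (5.9) for $j$, and let $t_j\le t\le t_{j+1}\le T$. The constants in this step do not depend on $j$ or $t_0$.

By (5.8) and (5.9), $\hat h\ge cB(t_j)$ on $E_t$. Hence, on that event,

$$|\tilde f-m(t)|+|\tilde f-\mu_t(\hat h)|\le C\sigma_{t_j}.$$

Lemma 5.3 gives $m(t)\le m(t_j)+C\sigma_{t_j}$. Consequently, on $E_t$,

$$\max\{\tilde f,\mu_t(\hat h)\}-f^\circ(0)\le A_2I(t)+C\sigma_t. \tag{5.10}$$

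As $I(t)/\sigma_t=t/(1+\kappa/2)$, we may fix $t_0$ so large that $C\sigma_t\le\frac12(A-A_2)I(t)$ for all $t\ge t_0$. Comparison of (5.10) with (5.5) shows that $\hat h>B(t)$ on $E_t$. Since $E_{t_{j+1}}$ is nonempty, the first part of (5.9) holds for $j+1$.

*Step 4: the location parameter moves slowly.* By Step 3 and (5.7), $\hat\sigma\le(1+\epsilon_n)\sigma_{t_{j+1}}$ on $E_t$, for every $t\in[t_j,t_{j+1}]$. We claim that

$$m(t_{j+1})-m(t_j)\le\{1+o(1)\}A_1\tau\sigma_{t_{j+1}}, \tag{5.11}$$

uniformly in $j$.

In Case 1 this is Lemma 5.3 with $w=(1+\epsilon_n)z\sigma_{t_{j+1}}$. In Case 2, nonemptiness of $E_t$ shows that the standard deviation of $\tilde f$ under $P_t$ is at most $(1+\epsilon_n)A_1\sigma_{t_{j+1}}$. The Cramér–Rao inequality, which applies because $\tilde f$ is bounded, and Lemma 5.2(ii) then bound $|m'(t)|$ and give (5.11).

Take $t_0$ so large that also $A_1(1+\tau/t_0)^{\kappa/2}<A_2$. For large $n$, the right side of (5.11) is then at most

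$$A_2\tau\sigma_{t_j}\le A_2\{I(t_{j+1})-I(t_j)\}.$$

This completes the induction.

*Step 5: conclusion.* Let $t$ be the last $t_j\le T$, so that $t\sim T$. By (5.10) and Lemma 5.2(iii), with $P_t$-probability at least $p'$,

$$\hat h>B(t),\qquad f_t(0)-\max\{\tilde f,\mu_t(\hat h)\}\ge cI(T). \tag{5.12}$$

Since $n^aI(T)\to\infty$, this contradicts (R1). Condition (R1) was not used before this point.

### 5.4. Proofs of Theorems 3.1–3.3

*Theorem 3.2.* Failure of (3.1) would give Case 1 along a subsequence. This proves (3.1). By Lemma 5.2(i), the same argument proves it with the infimum restricted to the smooth densities in any neighborhood of $f^\circ$.

Let $\mathcal D$ be the closure of the smooth densities, a complete metric space. The function $\pi_n(\cdot,z)$ is upper semicontinuous on $\mathcal D$, by continuity of $m_n$ and Fatou's lemma. Hence, for each $k$, the set

$$\bigcup_{n\ge k}\big\{f\in\mathcal D:\ \pi_n(f,z)<2\Phi(zV^{-1/2})-1+k^{-1}\big\}$$

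is open. It is dense if (R2) holds at every smooth density. Baire's theorem gives the last assertion.

*Theorem 3.1(i).* Suppose that the supremum tends to zero along a subsequence. By Lemma 5.1(i), $\hat h$ is stable along it, with $h_n(f)=(n\operatorname{var}_f\tilde f)^{-1}$. For $m_n(f)=E_f\tilde f$, Chebyshev's inequality gives $\pi_n(f,2v^{1/2})\ge\frac34-o(1)$ uniformly. This is Case 2.

*Theorem 3.1(ii).* Again suppose that the supremum tends to zero along a subsequence. Take $d<d'<\min\{d(V),\frac14\}$. By Lemma 5.1(ii), with probability tending to 1 uniformly, $\hat\sigma$ belongs to

$$\mathcal S_f=\{s>0:\ \sup_y|\Phi(y/s)-F_f(y)|\le d'\}.$$

Any two elements of $\mathcal S_f$ give Normal distributions within $2d'<\frac12$ of each other, so their ratio is bounded by a constant. Thus $\hat h$ is stable, and $\mathcal S_f$ has a least element $s_f$. It follows that

$$\pi_n(f,z)\ge F_f(zs_f)-F_f(-zs_f)-o(1)\ge2\Phi(z)-1-2d'-o(1).$$

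Since $d'<d(V)$, a suitable $z$ puts us in Case 1.

*Theorem 3.3.* Take $a'=2/5$ and $a=\beta/(2\beta+2)$. Then $S=a/\beta$ and $V=(8-2\beta)/5$. Condition (R2) follows from the assumed order of $\hat h$ and from (5.1). It remains only to show that (5.12) contradicts (3.2).

Write $B=B(t)$ for the $t$ in (5.12). From the definitions and $\beta<\frac32$, each of $T^2B$, $T^2/(nB^4)$ and $I(T)/B^2$ diverges. Consequently

$$\operatorname{ess\,sup}|f_t''|\le CI(T)B^{-2},\qquad \|f_t''\|^2\le CT^2/(nB^4).$$

For each fixed $\epsilon>0$, the usual bias and variance bounds give

$$E\,\mathrm{ISE}(\epsilon B)\le C\{(n\epsilon B)^{-1}+\epsilon^4T^2/n\}.$$

The infimum in (3.2) is therefore $o(T^2/n)$.

On the event (5.12), the function $e=f_t-K_{\hat h}*f_t$ satisfies $e(0)\ge cI(T)$ and $|e''|\le CI(T)B^{-2}$. Hence $e(u)+e(-u)\ge cI(T)$ for $|u|\le cB$, and

$$\|e\|^2\ge cI(T)^2B\ge cT^2/n.$$

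By Lemma 5.1(iii), the stochastic part of the error has squared norm $O_p\{(nB)^{-1}\}=o_p(T^2/n)$ on this event. Thus $\mathrm{ISE}(\hat h)\ge cT^2/n$ with probability bounded away from zero, contradicting (3.2). □

### 5.5. Proof of Theorem 3.4

*Step 1: the kernel.* If $t\ge s$, then $U^{[s]}$ is a polynomial of degree less than $\beta'$ on the support of $U^{[t]}$. Therefore $\int U^{[s]}U^{[t]}=U(0)e^s$. In this subsection we divide the $L_2$ inner product by $U(0)$, so that

$$\langle U^{[s]},U^{[t]}\rangle=e^{\min(s,t)}. \tag{5.13}$$

This Brownian covariance is familiar for the uniform kernel; see Armstrong and Kolesár (2018).

The functions $M$ and $K$ are symmetric and $C^\infty$, are supported in $[-1,1]$, and have the required moments. By (5.13), $\langle K^{[s]},K^{[t]}\rangle$ is nondecreasing in $s$. Thus (K) holds.

We need three further consequences of (5.13):

$$e^{\ell-2\eta}\le\|K^{[\ell]}\|^2\le e^{\ell+2\eta},\qquad |\langle K^{[\ell]},\xi_s\rangle|\le e^{s/2+\eta}\,1(s<\ell+3\eta), \tag{5.14}$$

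$$\Big\|\int w(s)\xi_s\,ds\Big\|^2\le e^\eta\int w^2\quad\text{for compactly supported }w\in L_2. \tag{5.15}$$

Let $\zeta_i$ be independent with density $\varphi$. The first part of (5.14) follows from

$$\|K^{[\ell]}\|^2=e^\ell E\exp\min(\zeta_1+\zeta_2,\zeta_3+\zeta_4).$$

The second follows on differentiating, with respect to $s$, the identity

$$\langle K^{[\ell]},M^{[s]}\rangle=E\exp\min(\ell+\zeta_1+\zeta_2,s+\zeta_3).$$

For (5.15), put $y(t)=\int w(s)e^{-s/2}\varphi(t-s)\,ds$. Then $\int w(s)\xi_s\,ds=-\int y'(t)U^{[t]}dt$, which by (5.13) has squared norm $\int y(t)^2e^t\,dt$. Now use $e^{t/2}|y(t)|\le e^{\eta/2}(|w|*\varphi)(t)$ and Young's inequality.

Put $\theta_Q(\ell)=QK^{[\ell]}$ and $R_Q(\ell)=-\mathcal E_Q'(\ell)$. Integrals involving $D_Q$ will be over $[\ell_0-1,\log n]$. Then

$$R_Q(\ell)=\int\rho'(s-\ell)D_Q(s)^2ds\le q\,\mathcal E_Q(\ell).$$

For $\ell_0\le\ell\le\log n-1$,

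$$\theta_Q'(\ell)=n^{-1/2}\int\varphi(s-\ell)e^{s/2}D_Q(s)\,ds .$$

Recall that $\varphi\le(1+\eta)\rho'$, and note that $\rho'$ is bounded below on $[-\eta,\eta]$. The Cauchy–Schwarz inequality gives

$$n\theta_Q'(\ell)^2\le(1+\eta)e^{\ell+\eta}R_Q(\ell),\qquad n\theta_Q''(\ell)^2\le Ce^\ell R_Q(\ell). \tag{5.16}$$

*Step 2: the population bandwidth.* From now on write

$$\ell=\ell(P),\qquad H=\Lambda^2+\mathcal E_P(\ell),\qquad R=R_P(\ell),\qquad \sigma=(e^\ell/n)^{1/2}.$$

We have $\xi_s(u)=e^{s/2}\xi_0(e^su)$, and $\xi_0$ annihilates polynomials of degree less than $\beta'$. So, for $\gamma=\beta$ or $\beta'$,

$$|D_P(s)|\le C\|f\|_\gamma\,n^{1/2}e^{-(\gamma+1/2)s},\qquad \mathcal E_P(s)\le C\|f\|_\gamma^2\,ne^{-(2\gamma+1)s}. \tag{5.17}$$

The second bound uses $q>2\beta'+1$.

Let $\ell_1=(a/\beta)\log n=\ell_0+G\log n$. If $\ell\le\ell_1$, then (2.1) gives $H\le n^S$. Otherwise (5.17) gives $H\le Cn^S$. Using (2.1) again, we obtain in both cases

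$$H\le Cn^S,\qquad \ell\le\ell_1+C,\qquad \sigma\le Cn^{-a}.$$

If $\ell\ge\ell_1$, then $|\theta_P(\ell)-f(0)|\le Ce^{-\beta\ell_1}=Cn^{-a}$. If $\ell<\ell_1$, then (5.16) and monotonicity of $\mathcal E_P$ give

$$|\theta_P(\ell)-\theta_P(\ell_1)|\le C(He^{\ell_1}/n)^{1/2}\le Cn^{-a}.$$

Thus $\theta_P(\ell)-f(0)=O(n^{-a})$ uniformly on $\mathcal F$.

For smooth $f$, (5.17) gives $\mathcal E_P(\ell_0)=O(1)$. Then $\ell=\ell_0+o(1)$, and $\sigma+|\theta_P(\ell)-f(0)|=O(n^{-a'})$.

*Step 3: linearization.* Let $\nu$ be $\hat P-P$ or $\hat P^*-P$, and put $N^2=\int D_\nu^2$. For $s\le\log n$, the function $n^{-1/2}\xi_s$ is uniformly bounded, and $P\xi_s^2\le C$. Rosenthal's inequality, applied first conditionally in the resampling case, bounds each moment of $D_\nu(s)$. By Jensen's inequality,

$$EN^{2k}\le C_k(\log n)^k\quad\text{for every }k. \tag{5.18}$$

For $0\le t\le1$, put

$$Q=P+t\nu,\qquad l(t)=\ell(Q),\qquad \Psi(l,t)=\log\{\Lambda^2+\mathcal E_Q(l)\}.$$

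Let $H_t=\exp\Psi\{l(t),t\}\ge\Lambda^2$. Since $0\le\rho'\le q\rho$ and $|\rho''|\le q^2\rho$, the partial derivatives at $\{l(t),t\}$ satisfy

$$\Psi_l\le0,\qquad |\Psi_{ll}|\le C,\qquad |\Psi_t|+|\Psi_{lt}|\le CNH_t^{-1/2},\qquad |\Psi_{tt}|\le CN^2H_t^{-1}.$$

Implicit differentiation of (2.1), in which the denominator is $\delta-\Psi_l\ge\delta$, yields

$$|l'(t)|\le CNH_t^{-1/2},\qquad |l''(t)|\le CN^2H_t^{-1}.$$

In particular, $|l(t)-\ell|\le CN/\Lambda$. As $\Lambda$ is a positive power of $n$, both $\hat he^\ell$ and $\hat h^*e^\ell$ tend to 1 in probability. This proves stability.

On the event $N\le\Lambda$, and for large $n$, the truncation of the bandwidth is inactive and (5.16) applies at every $l(t)$. The function $\Theta(t)=\theta_Q\{l(t)\}$ then satisfies

$$|\Theta''|=|2\theta_\nu'\,l'+\theta_Q''\,(l')^2+\theta_Q'\,l''|\le C\sigma N^2/\Lambda .$$

Moreover $\Theta'(0)=\nu\psi$, where

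$$\psi=K^{[\ell]}+\chi,\qquad \chi=b\int\rho(s-\ell)D_P(s)\xi_s\,ds,\qquad b=\frac{2n^{1/2}\theta_P'(\ell)}{R+\delta H}.$$

By (5.16) and the inequality $(R+\delta H)^2\ge4\delta RH$,

$$b^2\le(1+\eta)e^{\ell+\eta}/(\delta H). \tag{5.19}$$

Together with (5.17), this gives

$$\sup|\psi|\le C\{e^\ell+(ne^\ell)^{1/2}/\Lambda\}=o\{(ne^\ell)^{1/2}\}. \tag{5.20}$$

By (5.18), the event $N>\Lambda$ has probability $O(n^{-k})$ for every $k$. The estimators and $\psi$ are bounded by $Cn$. We conclude that

$$\tilde f=\theta_P(\ell)+(\hat P-P)\psi+r,\qquad \tilde f^*=\theta_P(\ell)+(\hat P^*-P)\psi+r^*, \tag{5.21}$$

where $E(r^2+r^{*2})=o(\sigma^2)$ uniformly on $\mathcal F$.

*Step 4: the variance.* By (5.15) and (5.19),

$$\|\chi\|^2\le b^2e^\eta\mathcal E_P(\ell)\le(1+\eta)e^{\ell+2\eta}/\delta .$$

Also $\int_{-\infty}^{3\eta}\rho\le3\eta+q^{-1}\le4\eta$. Hence (5.14), (5.19) and the Cauchy–Schwarz inequality give

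$$|\langle K^{[\ell]},\chi\rangle|\le|b|\,e^{\ell/2+5\eta/2}(4\eta H)^{1/2}\le C_1e^\ell(\eta/\delta)^{1/2},$$

with $C_1$ an absolute constant. Fix $v'$ with $1+\delta^{-1}<v'<v$. For sufficiently small $\eta$ we have, for all $f\in\mathcal F$ and large $n$,

$$1/v'\le\|\psi\|^2/\|K^{[\ell]}\|^2\le v'. \tag{5.22}$$

The functions $\psi$ and $K^{[\ell]}$ are supported in $|u|\le Ce^{-\ell_0}$. Their variances under $P$ are therefore uniformly asymptotic to $f(0)\int\psi^2$ and $f(0)\int(K^{[\ell]})^2$, respectively. By (5.21), (5.22) and Lemma 5.1(i),

$$\operatorname{var}\tilde f\sim n^{-1}\operatorname{var}_P\psi\asymp\sigma^2,\qquad \frac{\operatorname{var}\tilde f}{\hat\sigma^2}=\frac{\|\psi\|^2}{\|K^{[\ell]}\|^2}+o_p(1).$$

Asymptotic Normality follows from (5.20), (5.21) and the Berry–Esseen theorem. This proves (i). Combined with Step 2, it also proves (R1) and (R2).

*Step 5: the recomputing bootstrap.* By (5.21),

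$$\tilde f^*-\tilde f=(\hat P^*-\hat P)\psi+r^*-r,$$

and the conditional second moment of $r^*-r$ is $o_p(\sigma^2)$. By (5.20), (5.22) and Chebyshev's inequality, $\operatorname{var}_{\hat P}\psi/\operatorname{var}_P\psi\to1$ in probability. This proves consistency of the bootstrap variance.

The conditional Berry–Esseen theorem now shows that $(\tilde f^*-\tilde f)/(\operatorname{var}\tilde f)^{1/2}$ is conditionally asymptotically standard Normal, uniformly on $\mathcal F$. Finally, by Lemma 5.1(i) and Step 3, $\hat\sigma$ and $\hat\sigma^*$ are both asymptotic in probability to the same nonrandom quantity. This gives the Studentized assertion and completes the proof. □
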